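\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hf}{\widehat f}
\newcommand{\Vl}{\underline{V}}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}
\allowdisplaybreaks

\title{The Exact Price of Non-Convergent Assignment\\
in Adaptive Experiments for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how precisely an average treatment effect (ATE) can be estimated from an
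adaptive experiment whose assignment probabilities need not converge. Kato, Ishihara,
Honda and Narita showed that their A2IPW estimator attains the semiparametric efficiency
bound when these probabilities converge. We assume only that they lie in
$[\ep,1-\ep]$, and we take as a benchmark the efficiency bound at the realized average
assignment probability. We construct an exactly unbiased estimator whose variance is, under
every design, asymptotically at most
\[
\rho(\ep)=\frac{(1-2\ep)^2}{\ep(1-\ep)\log^2\{(1-\ep)/\ep\}}
\]
times the expected benchmark. We then prove that no estimator has a smaller constant, even
if it is biased and knows the design. The constant of the A2IPW estimator is
$1/\{4\ep(1-\ep)\}$, which is larger by a factor asymptotic to $\frac14\log^2(1/\ep)$. A
switching version of our estimator is asymptotically normal and efficient whenever the
average assignment probability converges, and its worst-case constant is
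$(1+o(1))\rho(\ep)$ as $\ep\to0$. We also give confidence intervals that are
asymptotically valid under every design.
\end{abstract}

\section{Introduction}
In many experiments, a learning algorithm revises the treatment-assignment probabilities
as outcomes arrive. Efficiency theory for such experiments usually supposes that the
algorithm settles down. This can fail. Bandit algorithms need not converge when
treatments have similar means \citep{ZJM}, and an estimated Neyman allocation need not
converge when its variance estimator is unstable. What an experimenter can always enforce
is clipping, which keeps the probabilities away from zero and one. This paper determines
how much efficiency clipping alone guarantees.

Let $(X_t,Y_t(1),Y_t(0))$, $t=1,\dots,T$, be i.i.d.\ copies of a covariate
$X\in\mathcal X$ and two potential outcomes. The target is the ATE
$\theta_0=\E[Y(1)-Y(0)]$. The experiment has two phases.
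\begin{itemize}
\item \textbf{Assignment.} In round $t$, a function $\pi_t(a\mid x)$ is computed from the
history $\Hs_{t-1}$. Unit $t$, which is independent of $\Hs_{t-1}$, receives treatment
$A_t=a\in\{1,0\}$ by a fresh randomization with probability $\pi_t(a\mid X_t)$, and
$Y_t=Y_t(A_t)$ is observed. The history $\Hs_t$ contains the first $t$ observations and any
auxiliary randomness used so far. The rule that produces $\pi_1,\dots,\pi_T$ is the
\emph{design}. It may depend on $T$.
\item \textbf{Estimation.} The ATE is estimated from $\Hs_T$ and the functions
$\pi_1,\dots,\pi_T$.
\end{itemize}

Write $V(\pi)$ for the semiparametric efficiency bound under a fixed assignment
probability $\pi$. The main theorem of \citet[Theorem~1]{KIHN} concerns the Adaptive
Augmented Inverse Probability Weighting (A2IPW) estimator. For bounded outcomes and
bounded consistent regression estimators, it states that
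\begin{equation}\label{eq:kihn}
\pi_t(a\mid x)\pto\widetilde\pi(a\mid x)\ \text{ for all }a,x
\quad\Longrightarrow\quad
\sqrt T\big(\hth^{\mathrm{A2IPW}}_T-\theta_0\big)\dto\mathcal N\big(0,V(\widetilde\pi)\big).
\end{equation}
Its proof also uses the boundedness of $1/\pi_t$.

We remove the convergence hypothesis. Let $\bar\pi_t=t^{-1}\sum_{s\le t}\pi_s$. The random
variable $V(\bar\pi_T)$ is the efficiency bound of a non-adaptive experiment that exposes
each covariate value to each treatment as much as the realized design did. It tends to
$V(\widetilde\pi)$ in the setting of \eqref{eq:kihn}. We ask for the smallest $r$ such that
some estimator satisfies
\begin{equation}\label{eq:goal}
T\,\E\big[(\hth_T-\theta_0)^2\big]\le r\,\E\big[V(\bar\pi_T)\big]+o(1)
\end{equation}
under every design with probabilities in $[\ep,1-\ep]$. As usual in efficiency theory, the
inequality must hold uniformly over local alternatives. Our answer is $r=\rho(\ep)$, the
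squared ratio of the logarithmic mean of $\ep$ and $1-\ep$ to their geometric mean.
Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{Worst-case constant $r$ in \eqref{eq:goal}.}\label{tab}
\medskip
\begin{tabular}{lrrrr}
\toprule
Clipping level $\ep$ & 0.1 & 0.05 & 0.01 & 0.001\\
\midrule
A2IPW: $1/\{4\ep(1-\ep)\}$ & 2.78 & 5.26 & 25.25 & 250.25\\
Optimal: $\rho(\ep)$ & 1.47 & 1.97 & 4.59 & 20.90\\
\bottomrule
\end{tabular}
\end{table}

The optimal estimator rests on a simple observation. During the experiment, the final value
$\bar\pi_T(a\mid x)$ is known to lie in an interval that shrinks from $[\ep,1-\ep]$ to a
point. We weight each round by the mass of the values that it rules out. Uniform mass
gives the A2IPW estimator, and mass proportional to $ds/s$ gives the optimum.

\subsection{Related Work}
\citet{Cook} weaken the assumptions of \eqref{eq:kihn}. They allow a slowly vanishing
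clipping level, which we do not, but they still need the probabilities to converge. Work
on Neyman regret quantifies how fast purpose-built designs approach the best variance
\citep{Dai,LSZ,Chen}. We take the design as given.

\citet{Kato21} and \citet{ZvdL} require only that the average $\bar\pi_T$ converge.
The latter work is the closest efficiency result to ours. It needs positivity only for the
average, and it imposes entropy conditions on the regression and assignment functions.
\citet{Hadad} and \citet{Bibaut} obtain asymptotic normality with variance-stabilizing
weights that do not depend on the covariate, and \citet{Zhan} introduce covariate-dependent
weights. Predictable weights that sum to one within each of finitely many strata are used
by \citet{Hu} to retain unbiasedness under an allocation that they design. We use the same
principle. Our choice of weights solves a competitive-analysis problem in the spirit of
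one-way trading \citep{ElYaniv}.

Regarding lower bounds, \citet{Armstrong} shows that adaptive designs cannot beat the
optimized efficiency bound. \citet{LS} bound the variance of locally unbiased estimators
from below by $V(\E\bar\pi_T)/T$, and $V(\E\bar\pi_T)\le\E[V(\bar\pi_T)]$ by convexity. Our
Theorem~\ref{thm:lower} shows that neither quantity is attainable for general designs.
That adaptivity combined with many nuisance coordinates can inflate the error in a single
coordinate is known for linear models \citep{Lattimore,Lin}. Selecting a direction of large
posterior uncertainty also appears in adaptive data analysis \citep{Elder}.

Relative to this literature, we contribute the following.
\begin{description}
\item[A guarantee for every clipped design.] Theorem~\ref{thm:upper} needs no convergence
of $\pi_t$ or $\bar\pi_t$, no entropy or rate condition, and only second moments.
\item[The exact constant.] Theorem~\ref{thm:lower} matches it over all estimators.
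\item[No first-order loss under convergence.] Theorem~\ref{thm:switch} keeps the conclusion
of \eqref{eq:kihn} under weaker hypotheses, with a worst-case constant that is
asymptotically optimal as $\ep\to0$.
\end{description}

\subsection{Organization}
Section~\ref{sec:bound} states the benchmark and the assumptions, and Section~\ref{sec:est}
defines the estimators. The main results are in Section~\ref{sec:theory}.
Section~\ref{sec:test} treats hypothesis testing. All proofs are in the appendices.

\section{Semiparametric Efficiency Bound at the Realized Assignment Probability}
\label{sec:bound}
Let $P_X$ be the law of $X$, and let $f_0(a,x)$ and $\sigma_0^2(a,x)$ be the conditional mean
and variance of $Y(a)$. Put $\theta_0(x)=f_0(1,x)-f_0(0,x)$ and
$V_X=\mathrm{Var}(\theta_0(X))$. The efficiency bound of \citet{Hahn} is
\[
V(\pi)=V_X+\sum_a\int\frac{\sigma_0^2(a,x)}{\pi(a\mid x)}\,dP_X(x).
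\]
Fix a known $\ep\in(0,1/2)$, and write
\[
\eb=1-\ep,\qquad \Delta=\eb-\ep,\qquad
\Vl=V_X+\eb^{-1}\sum_a\E[\sigma_0^2(a,X)].
\]

\begin{assumption}[Moments and clipping]\label{as:1}
For both $a$, $\E[Y(a)^2]<\infty$, and $\ep\le\pi_t(a\mid x)\le\eb$ for all $t$, $x$ and
histories. Moreover, $\Vl>0$.
\end{assumption}

Let $\hf_t$ be an $\Hs_t$-measurable estimator of $f_0$. Let $T\ge4$ and
$m=\lfloor\sqrt T\rfloor$.

\begin{assumption}[Consistent regression]\label{as:2}
With $e_t=\sum_a\E\int(\hf_t(a,x)-f_0(a,x))^2dP_X(x)$, the quantity
\[
\delta_T^2=\frac1T\sum_{t=1}^Te_{t-1}+e_m+\frac mT\sum_a\E[f_0(a,X)^2]
\]
is finite and tends to zero.
\end{assumption}

Bounded, pointwise consistent estimators, as in \citet{KIHN}, satisfy
Assumption~\ref{as:2} by dominated convergence. When $\mathcal X\subset\mathbb R^d$, the
assumption can always be met. For arm $a$, retain an observation with $A_t=a$ with
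probability $\ep/\pi_t(a\mid X_t)$. Each unit is then retained with probability $\ep$,
independently of its covariate, its outcomes and the past. The retained sample is i.i.d.,
so any universally consistent regression estimator \citep{Stone} applies. In that case
$\delta_T$ does not depend on the design.

\section{Weighted A2IPW Estimators}\label{sec:est}

\subsection{Step (1): Weighting the Rounds}
A \emph{weighting rule} maps a path $p\in[\ep,\eb]^T$ to weights $c_1,\dots,c_T$ such that
$c_t$ is a measurable function of $p_1,\dots,p_t$,
\begin{equation}\label{eq:rule}
\sum_{t=1}^Tc_t=T,\qquad\text{and}\qquad 0\le c_t\le c_{\max},
\end{equation}
where $c_{\max}$ does not depend on $T$. Write $\bar p_t=t^{-1}\sum_{s\le t}p_s$. Once
$p_1,\dots,p_t$ are known, $\bar p_T$ lies between
\[
L_t=\frac{t\bar p_t+(T-t)\ep}{T}\qquad\text{and}\qquad
U_t=\frac{t\bar p_t+(T-t)\eb}{T}.
\]
These intervals are nested, with $[L_0,U_0]=[\ep,\eb]$ and $L_T=U_T=\bar p_T$. For a
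continuous probability density $g$ on $[\ep,\eb]$, define the \emph{bracket rule}
\[
c^g_t=T\left(\int_{L_{t-1}}^{L_t}g(s)\,ds+\int_{U_t}^{U_{t-1}}g(s)\,ds\right).
\]
It satisfies \eqref{eq:rule} with $c_{\max}=\Delta\max g$. The uniform density gives
$c_t\equiv1$. The density $g(s)=1/\{s\log(\eb/\ep)\}$ gives the \emph{logarithmic rule}
\[
c^{\log}_t=\frac{T}{\log(\eb/\ep)}\,\log\frac{L_tU_{t-1}}{L_{t-1}U_t}.
\]

\begin{lemma}[Pathwise bound]\label{lem:path}
For every $T$ and every path $p\in[\ep,\eb]^T$,
\[
\frac1T\sum_{t=1}^T\frac{(c^g_t)^2}{p_t}\le v_g(\bar p_T),\qquad\text{where}\quad
v_g(s)=\frac{\Delta}{\eb}\int_\ep^sg^2+\frac{\Delta}{\ep}\int_s^{\eb}g^2 .
\]
For the logarithmic rule, $v_g(s)=\rho(\ep)/s$.
\end{lemma}

\subsection{Step (2): Estimating the ATE}
Apply a weighting rule to the path $p_t=\pi_t(a\mid x)$, separately for each $(a,x)$. This
gives $\Hs_{t-1}$-measurable functions $c_t(a,x)$. Computing $c_t(a,X_t)$ requires
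evaluating the stored functions $\pi_1,\dots,\pi_t$ at $X_t$. Define
\begin{align*}
\Psi_t(a)&=\hf_{t-1}(a,X_t)+\frac{\one[A_t=a]\,\big(Y_t-\hf_{t-1}(a,X_t)\big)}{\pi_t(a\mid X_t)},\\
\gamma_t(a,x)&=\one[t>m]\left(\frac{T-\sum_{s\le m}c_s(a,x)}{T-m}-c_t(a,x)\right).
\end{align*}
Our estimator is
\[
\hth_T(c)=\frac1T\sum_{t=1}^T\sum_a(2a-1)
\Big\{c_t(a,X_t)\Psi_t(a)+\gamma_t(a,X_t)\hf_m(a,X_t)\Big\}.
\]
The second term cancels the variance that unequal weights would add through $f_0$. It
causes no bias, because $\sum_t\gamma_t(a,x)=0$ and $\hf_m$ is held fixed. When $c_t\equiv1$,
we have $\gamma_t\equiv0$ and recover $\hth_T^{\mathrm{A2IPW}}$. We write
$\hth^{\log}_T=\hth_T(c^{\log})$.

For uniformly bounded, nonnegative, $\Hs_{t-1}$-measurable functions $u_t(a,x)$, put
\begin{align*}
\mathcal V[u]&=V_X+\sum_a\int\sigma_0^2(a,x)\,\frac1T\sum_{t=1}^Tu_t(a,x)\,dP_X(x),\\
\widehat{\mathcal V}[u]&=\frac1T\sum_{t=1}^T\bigg\{
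\big(\hf_{t-1}(1,X_t)-\hf_{t-1}(0,X_t)-\hth_T^{\mathrm{A2IPW}}\big)^2\\
&\hspace{35mm}+\frac{u_t(A_t,X_t)}{\pi_t(A_t\mid X_t)}\big(Y_t-\hf_{t-1}(A_t,X_t)\big)^2\bigg\}.
\end{align*}
The \emph{realized variance} of a rule is $V_T(c)=\mathcal V[c^2/\pi]$, and we estimate it
by $\widehat V_T(c)=\widehat{\mathcal V}[c^2/\pi]$. The benchmark has the same form. The
bounded quantities $u^\circ_t=1/\eb+T(1/U_t-1/U_{t-1})$ average to $1/\bar p_T$, so
$V(\bar\pi_T)=\mathcal V[u^\circ]$.

\subsection{A Switching Estimator}
The logarithmic rule hedges against changes in the design, and it pays for the hedge even
when no change occurs. We therefore pair it with a \emph{tracking rule}, which uses the
weights $p_t/\bar p_t$ with a correction that enforces \eqref{eq:rule}:
\[
c^{\mathrm{tr}}_t=b_{t-1}-b_t,\qquad
b_t=\min\Big\{\Big(T-\sum_{s\le t}p_s/\bar p_s\Big)_+,\ 2(T-t)\Big\}.
\]
Here $b_0=T$ and $b_T=0$, and both sequences in the minimum have decrements in $[0,1/\ep]$.
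So \eqref{eq:rule} holds with $c_{\max}=1/\ep$. Let
\[
\mathcal E_T=\Big\{\widehat V_T(c^{\mathrm{tr}})\le\min\{2,\rho(\ep)\}\,\widehat{\mathcal V}[u^\circ]\Big\},
\qquad
\hth^{\mathrm{sw}}_T=
\begin{cases}\hth_T(c^{\mathrm{tr}})&\text{on }\mathcal E_T,\\ \hth^{\log}_T&\text{otherwise.}\end{cases}
\]

\section{Theoretical Results about Treatment Effect Estimation}\label{sec:theory}

\subsection{Variance and Asymptotic Normality}
Define $V_g(\pi)=V_X+\sum_a\int\sigma_0^2(a,x)\,v_g(\pi(a\mid x))\,dP_X(x)$.

\begin{theorem}[Upper bound under every design]\label{thm:upper}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $g$ be a continuous density
on $[\ep,\eb]$.
\begin{description}
\item[(i)] The estimator $\hth_T(c^g)$ is unbiased, $V_T(c^g)\le V_g(\bar\pi_T)$, and
\[
\sqrt{T\,\mathrm{Var}\big(\hth_T(c^g)\big)}\le\sqrt{\E[V_g(\bar\pi_T)]}+C\delta_T,
\]
where $C$ depends only on $\ep$ and $g$. In particular,
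\[
T\,\mathrm{Var}\big(\hth^{\log}_T\big)\le V_X+\rho(\ep)\,\E\big[V(\bar\pi_T)-V_X\big]+o(1)
\le\rho(\ep)\,\E\big[V(\bar\pi_T)\big]+o(1).
\]
\item[(ii)] If the scalar $V_T(c^g)$ converges in probability to a constant $V$, then
\[
\sqrt T\big(\hth_T(c^g)-\theta_0\big)\dto\mathcal N(0,V)\qquad\text{and}\qquad
\widehat V_T(c^g)\pto V.
\]
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For uniform $g$ and
$\pi_t(a\mid x)\pto\widetilde\pi(a\mid x)$, dominated convergence gives
$V_T(c^g)\pto V(\widetilde\pi)$. Thus part (ii) contains \eqref{eq:kihn}.

For uniform $g$ we have $v_g(s)=(1-s)/(\ep\eb)\le1/(4\ep\eb s)$, so the A2IPW estimator
satisfies \eqref{eq:goal} with $r=1/(4\ep\eb)$. This value is attained. Let $X$ be uniform on
two points, with $\sigma_0^2\equiv1$ and $V_X=0$, and let $T$ be even. Treat one point with
probability $\ep$ in the first half of the experiment and $\eb$ in the second, and reverse the
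order at the other point. Then $V(\bar\pi_T)=4$, while the realized variance of the A2IPW
estimator is $1/(\ep\eb)$. Each arm contributes the same variance in every round, so weights
that ignore the covariate cannot reduce it.

\subsection{A Matching Lower Bound}
In the next theorem, $\hth_T$ ranges over all estimators. They may be biased or randomized,
and they may depend on the design, on $P_X$ and on the family $\mathcal P_T$.

\begin{theorem}[Lower bound over all estimators]\label{thm:lower}
Let $g$ be a continuous nonincreasing density on $[\ep,\eb]$ with
$\ep g(\ep)\le\eb g(\eb)$, and let $\eta\in(0,1)$. There exist
\begin{itemize}
\item a covariate distribution with finite support,
\item a design with $\pi_t\in\{\ep,\eb\}$ and a number of batches independent of $T$,
\item parametric families $\mathcal P_T$ of fixed dimension, with $Y(1)\in\{-1,1\}$,
$Y(0)=0$ and $\sup_{\mathcal P_T}\|f_0\|_\infty=O(T^{-1/2})$,
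\end{itemize}
and a constant $V_\star>0$ such that $V_g(\bar\pi_T)\to V_\star$ uniformly over
$\mathcal P_T$ and over histories, and
\begin{align}
\liminf_{T\to\infty}\ \inf_{\hth_T}\ \sup_{P\in\mathcal P_T}
T\,\E_P\big[(\hth_T-\theta_0)^2\big]&\ge(1-\eta)V_\star,\label{eq:lb1}\\
\limsup_{T\to\infty}\ \sup_{\hth_T}\ \inf_{P\in\mathcal P_T}
\Pb_P\Big(|\hth_T-\theta_0|\le z\sqrt{V_\star/T}\Big)&\le2\Phi(z)-1+\eta
\quad\text{for all }z>0.\label{eq:lb2}
\end{align}
Here $\Phi$ is the standard normal distribution function.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The logarithmic density satisfies the hypothesis,
and for it $V_\star=\rho(\ep)\lim_TV(\bar\pi_T)$. Hence no estimator satisfies
\eqref{eq:goal} uniformly over local alternatives with $r<\rho(\ep)$. Conversely, the bound
in Theorem~\ref{thm:upper}(i) is uniform over any class with bounded second moments on which
$\delta_T\to0$ uniformly. This includes $\mathcal P_T$, with cell means of the retained
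sample as $\hf_t$. Therefore $\rho(\ep)$ is the exact constant.

The hard instances have finitely many covariate values, assignment functions and batches,
so the loss is not caused by an infinite-dimensional nuisance parameter. The theorem also
describes a family of optimal trade-offs. For each $g$ that it covers, the guarantee $V_g$
cannot be lowered by any constant factor.

\subsection{Efficiency under Convergence}

\begin{theorem}[Switching estimator]\label{thm:switch}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{description}
\item[(i)] If the design does not depend on $T$ and
$\bar\pi_t(a\mid x)\pto\widetilde\pi(a\mid x)$ for both $a$ and $P_X$-almost every $x$, where
$\widetilde\pi$ is nonrandom, then
$\sqrt T(\hth^{\mathrm{sw}}_T-\theta_0)\dto\mathcal N(0,V(\widetilde\pi))$.
\item[(ii)] Under every design, $\hth^{\mathrm{sw}}_T$ satisfies \eqref{eq:goal} with
$r=\rho(\ep)+24\log(1/\ep)+4$. If $\Pb(\mathcal E_T)$ tends to $0$ or to $1$, it satisfies
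\eqref{eq:goal} with $r=\rho(\ep)$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:switch}. The hypothesis of \eqref{eq:kihn} implies that of
part (i). In particular, the minimized efficiency bound is attained whenever the average
assignment probability converges to the Neyman allocation. Since
$\rho(\ep)\sim1/\{\ep\log^2(1/\ep)\}$, the constant in part (ii) is $(1+o(1))\rho(\ep)$ as
$\ep\to0$. We have not optimized the additive term, and at moderate $\ep$ it is large.

\section{Hypothesis Testing}\label{sec:test}
Consider $H_0:\theta_0=\mu$ against $H_1:\theta_0\ne\mu$. When the realized variance
converges, Theorem~\ref{thm:upper}(ii) justifies the usual normal critical value. Otherwise
we do not claim normality, and we use a larger critical value. Let $W$ be a standard Brownian
motion, let $\kappa=\rho(\ep)\eb/\ep$, and choose $q_\alpha$ so that
\[
\Pb\Big(\sup_{1\le s\le\kappa}|W(s)|/\sqrt s\ge q_\alpha\Big)\le\alpha .
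\]

\begin{theorem}[Confidence interval under every design]\label{thm:ci}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
\liminf_{T\to\infty}\Pb\Big(|\hth^{\log}_T-\theta_0|\le q_\alpha\sqrt{\widehat V_T(c^{\log})/T}\Big)\ge1-\alpha,
\]
and $\widehat V_T(c^{\log})\le\rho(\ep)V(\bar\pi_T)+o_p(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:switch}. Rejecting $H_0$ when $\mu$ falls outside this
interval gives a test of asymptotic level $\alpha$. By the law of the iterated logarithm, one
can take $q_\alpha=O(\sqrt{\log\log(1/\ep)})$ as $\ep\to0$ with $\alpha$ fixed. By
\eqref{eq:lb2}, intervals of half-width $z\sqrt{\rho(\ep)V(\bar\pi_T)/T}$ around any estimator
cannot be uniformly valid if $z<\Phi^{-1}(1-\alpha/2)$. Our worst-case width is therefore
optimal up to the iterated-logarithm factor.

\section{Conclusion}
When the assignment probabilities are only known to lie in $[\ep,1-\ep]$, the efficiency
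bound at their realized average can be attained up to the factor $\rho(\ep)$, and no smaller
factor is possible. An unbiased reweighting of the A2IPW scores attains it in closed form.
Two questions remain open. One is the smallest worst-case constant among estimators that
are exactly efficient under convergence, which we determine only up to an additive
$O(\log(1/\ep))$. The other is the exact optimal width of confidence intervals.

\appendix

\section{Preliminaries}

\begin{proposition}[Martingale functional central limit theorem; \citealp{Helland}, Theorem~3.2]\label{prop:fclt}
For each $T$, let $(\xi_{T,t},\mathcal F_{T,t})_{t\ge1}$ be a square-integrable martingale
difference sequence. Let $k_T(s)$, $s\ge0$, be finite stopping times that are nondecreasing and
right-continuous in $s$. Suppose that, for all $s,\delta>0$,
\[
\sum_{t\le k_T(s)}\E[\xi_{T,t}^2\mid\mathcal F_{T,t-1}]\pto s,\qquad
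\sum_{t\le k_T(s)}\E\big[\xi_{T,t}^2\one[|\xi_{T,t}|>\delta]\mid\mathcal F_{T,t-1}\big]\pto0 .
\]
Then $s\mapsto\sum_{t\le k_T(s)}\xi_{T,t}$ converges weakly to $W$ in $D[0,\infty)$.
\end{proposition}

\begin{proposition}[Stein's equation; \citealp{CGS}, Lemma~2.4]\label{prop:stein}
For an interval $\mathcal J$ with standard normal measure $\Phi(\mathcal J)$, the function
$\psi_{\mathcal J}(y)=e^{y^2/2}\int_{-\infty}^y(\one[s\in\mathcal J]-\Phi(\mathcal J))e^{-s^2/2}ds$
is Lipschitz, is bounded by $2$ in absolute value, and satisfies
$\psi_{\mathcal J}'(y)-y\psi_{\mathcal J}(y)=\one[y\in\mathcal J]-\Phi(\mathcal J)$ almost everywhere.
\end{proposition}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The intervals $I_t=[L_{t-1},L_t]$ and $I'_t=[U_t,U_{t-1}]$ have lengths $(p_t-\ep)/T$ and
$(\eb-p_t)/T$. Hence $\eb|I_t|+\ep|I'_t|=\Delta p_t/T$. By the Cauchy--Schwarz inequality,
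\[
\left(\frac{c_t^g}{T}\right)^2\le\frac{\Delta p_t}{T}
\left(\frac1{\eb}\int_{I_t}g^2+\frac1\ep\int_{I'_t}g^2\right).
\]
Multiply by $T/p_t$ and sum over $t$. The $I_t$ tile $[\ep,\bar p_T]$ and the $I'_t$ tile
$[\bar p_T,\eb]$, which gives the bound. For the logarithmic density,
\[
v_g(s)=\frac{\Delta}{\log^2(\eb/\ep)}\left\{\frac1{\eb}\Big(\frac1\ep-\frac1s\Big)
+\frac1\ep\Big(\frac1s-\frac1{\eb}\Big)\right\}
=\frac{\Delta^2}{\ep\eb\log^2(\eb/\ep)}\cdot\frac1s .\qedhere
\]
\end{proof}

For a weighting rule $c$, let $M_T=T^{-1/2}\sum_t\zeta_t$, where
\[
\zeta_t=\theta_0(X_t)-\theta_0+\sum_a(2a-1)\,c_t(a,X_t)
\frac{\one[A_t=a]\,(Y_t-f_0(a,X_t))}{\pi_t(a\mid X_t)} .
\]
The $\zeta_t$ are martingale differences with
$T^{-1}\sum_t\E[\zeta_t^2\mid\Hs_{t-1}]=V_T(c)$. By \eqref{eq:rule} and the Cauchy--Schwarz
inequality, $V_T(c)\ge V(\bar\pi_T)\ge\Vl$. Also, $V_T(c)$ is bounded above by a constant.

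\begin{lemma}\label{lem:general}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every weighting rule has the following properties.
\begin{description}
\item[(a)] $\E[\hth_T(c)]=\theta_0$ and
$\|\sqrt T(\hth_T(c)-\theta_0)-M_T\|_{L^2}\le C\delta_T$, with $C=C(\ep,c_{\max})$.
\item[(b)] $M_T=W_T(V_T(c))$ for processes $W_T$ that converge weakly to $W$. The sequence
$M_T^2$ is uniformly integrable.
\item[(c)] $\widehat{\mathcal V}[u]-\mathcal V[u]\pto0$ for every $u$ as in Section~\ref{sec:est}.
\end{description}
\end{lemma}

\begin{proof}
(a) Direct expansion gives
$\sqrt T(\hth_T(c)-\theta_0)-M_T=T^{-1/2}\sum_a(2a-1)\sum_tR_t(a)$, where, with all functions
evaluated at $(a,X_t)$,
\[
R_t(a)=c_t\Big(1-\frac{\one[A_t=a]}{\pi_t}\Big)(\hf_{t-1}-f_0)
+\gamma_t(\hf_m-f_0)+(c_t+\gamma_t-1)f_0 .
\]
The first term has conditional mean zero. Since $\gamma_t=0$ for $t\le m$, the functions in
the other two terms are $\Hs_{t-1}$-measurable. Therefore
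\[
\sum_t\E[R_t(a)\mid\Hs_{t-1}]
=\int\Big\{(\hf_m-f_0)\sum_t\gamma_t+f_0\sum_t(c_t+\gamma_t-1)\Big\}dP_X=0,
\]
because $\sum_tc_t=T$ and $\sum_t\gamma_t=0$ at every $(a,x)$. So $\sum_tR_t(a)$ equals the
sum of the martingale differences $R_t(a)-\E[R_t(a)\mid\Hs_{t-1}]$. It has mean zero and second
moment at most $\sum_t\E[R_t(a)^2]$. The coefficient $c_t+\gamma_t-1$ is $O(1)$ for $t\le m$
and $O(m/T)$ for $t>m$, and $c_t$, $\gamma_t$ and $1/\pi_t$ are bounded. Hence
$\sum_t\E[R_t(a)^2]\le CT\delta_T^2$.

(b) We have $|\zeta_t|\le CD_t$, where the variables
$D_t=|\theta_0(X_t)-\theta_0|+\sum_a|Y_t(a)-f_0(a,X_t)|$ are i.i.d.\ and square integrable, and
$D_t$ is independent of $\Hs_{t-1}$. Put $\xi_{T,t}=\zeta_t/\sqrt T$ for $t\le T$, and continue
the sequence with independent $\mathcal N(0,1/T)$ variables. Let $k_T(s)$ be the largest $k$
such that the first $k$ conditional variances sum to at most $s$. This is a stopping time,
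because conditional variances are predictable, and $k_T(s)\le T+sT$. Each conditional variance
is $O(1/T)$, and domination by $D_t$ gives the Lindeberg condition.
Proposition~\ref{prop:fclt} thus applies to $W_T(s)=\sum_{t\le k_T(s)}\xi_{T,t}$, and
$k_T(V_T(c))=T$.

For uniform integrability, split $\zeta_t$ into the conditionally centered versions of
$\zeta_t\one[D_t\le n]$ and $\zeta_t\one[D_t>n]$. For fixed $n$, the first normalized sum is
bounded in $L^4$ by Azuma's inequality. The second has second moment at most
$C\,\E[D_1^2\one[D_1>n]]$, which tends to zero as $n\to\infty$.

(c) By Assumption~\ref{as:2}, part (a) for $c\equiv1$, and the Cauchy--Schwarz inequality,
replacing $\hf_{t-1}$ by $f_0$ and $\hth_T^{\mathrm{A2IPW}}$ by $\theta_0$ changes
$\widehat{\mathcal V}[u]$ by $o_p(1)$. The new summands are bounded by $CD_t^2$, and their
conditional means average to $\mathcal V[u]$. Truncate at $D_t\le n$ again. The centered average
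of the truncated parts tends to zero in $L^2$, and that of the remaining parts has $L^1$ norm at
most $C\,\E[D_1^2\one[D_1>n]]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:path}, applied at each $(a,x)$, gives $V_T(c^g)\le V_g(\bar\pi_T)$. Since
$\E[M_T^2]=\E[V_T(c^g)]$, Lemma~\ref{lem:general}(a) gives part (i). The last inequality there
uses $\rho(\ep)>1$, which holds because the logarithmic mean exceeds the geometric mean. If
$V_T(c^g)\pto V$, then $W_T(V_T(c^g))\dto W(V)$ because $W$ is continuous. Part (ii) now follows
from Lemma~\ref{lem:general}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first find a random path of assignment probabilities against which the bracket rule is
asymptotically the best weighting rule. We then embed many copies of this path in the
covariate. After each batch, the design moves to a copy for which the posterior of a nuisance
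coefficient is nearly flat. Finally, we integrate by parts against the posterior, as in the van
Trees inequality \citep{GL}, but along a direction chosen from the data.

\subsection*{Step 1: A Least Favorable Path}
Fix an integer $K\ge2$. For a path $p\in\{\ep,\eb\}^K$, define $L_k$ and $U_k$ as in
Section~\ref{sec:est} with $K$ in place of $T$, and put
\[
w_k=\begin{cases}\Delta\,g(U_k)/\ep&\text{if }p_k=\ep,\\ \Delta\,g(L_k)/\eb&\text{if }p_k=\eb.\end{cases}
\]
The hypotheses on $g$ imply that $g>0$ and, for $k<K$,
\[
\frac{g(L_k+\Delta/K)}{\eb}\le\frac{g(L_k)}{\eb}\le\frac{g(\ep)}{\eb}
\le\frac{g(\eb)}{\ep}\le\frac{g(U_k)}{\ep}\le\frac{g(U_k-\Delta/K)}{\ep}.
\]
The outer terms, multiplied by $\Delta$, are the two possible values of $w_{k+1}$. So $w_k$ lies
between them. Set $p_1=\eb$, and choose the conditional law of $p_{k+1}$ given
$p_1,\dots,p_k$ so that $(w_k)$ is a martingale.

A step with $p_k=\ep$ lowers $U$ by $\Delta/K$ and leaves $L$ unchanged. A step with $p_k=\eb$
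raises $L$ by $\Delta/K$ and leaves $U$ unchanged. The following are therefore Riemann sums, and
uniformly over paths as $K\to\infty$,
\[
\frac1K\sum_kp_kw_k=1+o(1),\qquad \frac1K\sum_kp_kw_k^2=v_g(\bar p_K)+o(1).
\]
Let $V_\star=\E[v_g(\bar p_K)]$, which is bounded away from zero and infinity. Multiply the
first identity by the bounded variable $w_K$ and take expectations. Since $\E[w_K]=w_1$ and
$\E[p_kw_kw_K]=\E[p_kw_k^2]$, we get $w_1=V_\star+o(1)$. Thus the martingale $h_k=w_k/w_1$ has
$h_1=1$ and satisfies
\begin{equation}\label{eq:I}
I:=\frac1K\sum_k\E[p_kh_k^2],\qquad IV_\star\to1\quad\text{as }K\to\infty .
\end{equation}
Put $h_0=0$ and $Q_j=K^{-1}\sum_{k<j}\E[p_k(h_j-h_{j-1})^2]$ for $j=1,\dots,K$.

\subsection*{Step 2: The Model, the Design and the Prior}
Represent $p_k$ and $h_k$ as functions of i.i.d.\ uniform variables $\omega_1,\dots,\omega_k$,
where $\omega_k$ generates step $k$. Take a tree with levels $1,\dots,K$, with root $o$ at level
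$1$, in which each non-leaf node has $N$ children. Attach an independent uniform variable
$\omega^\nu$ to each node $\nu$. For $\nu$ at level $j$, let $\nu|1,\dots,\nu|j=\nu$ be the path
from the root. Let $p_\nu$ and $d_\nu$ be $p_j$ and $h_j-h_{j-1}$ evaluated at
$(\omega^{\nu|1},\dots,\omega^{\nu|j})$.

The covariate is $X=(p_\nu)_\nu$. It has finite support, and each $p_\nu$ and $d_\nu$ is a
function of it. Write $\E_X$ for integration over $X$ alone. We have $d_o=1$. For $\nu\ne o$, the
martingale property says that $d_\nu$ integrates to zero over $\omega^\nu$. Consequently, if $\nu$
is at level $j\ge2$ and $\varphi$ is a bounded function of the variables at levels below $j$, then
\begin{equation}\label{eq:orth}
\E_X[\varphi\,d_\nu d_\mu]=0\qquad\text{for all }\mu\ne\nu .
\end{equation}
To see this, integrate first over $\omega^\mu$ if $\mu$ is a descendant of $\nu$, and over
$\omega^\nu$ otherwise.

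Fix $R>0$. For $\beta=(\beta_\nu)_\nu$ with all $|\beta_\nu|\le R$, let $Y(0)=0$ and let
$Y(1)\in\{-1,1\}$ have conditional mean
\[
f_\beta(x)=T^{-1/2}\sum_\nu\beta_\nu d_\nu(x).
\]
For large $T$ we have $|f_\beta|\le1/2$, and these laws form $\mathcal P_T$. The ATE is
$\beta_o/\sqrt T$.

Split the rounds into consecutive batches $\mathcal B_1,\dots,\mathcal B_K$ of size $T/K+O(1)$.
Batch $k$ uses $\pi_t(1\mid x)=p_{J_k}(x)$ for a node $J_k$ at level $k$. Generate the
treatments as $A_t=\one[\xi_t\le\pi_t(1\mid X_t)]$, with i.i.d.\ uniform $\xi_t$. For $\nu$ at
level $j$, define
\[
S_\nu=T^{-1/2}\sum_{k<j}\sum_{t\in\mathcal B_k}\one[\xi_t\le p_{\nu|k}(X_t)]\,Y_t(1)\,d_\nu(X_t).
\]
In particular, $S_o=0$. Set $J_1=o$, and let $J_j$ be the child $\nu$ of $J_{j-1}$ that minimizes
$|S_\nu|$, with ties broken in a fixed order. For these children the indicator in $S_\nu$ equals
$A_t$, so the design uses only observed data.

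Along every branch of the tree, $(p_{\nu|k}(X))_k$ has the law constructed in Step~1. Also,
$\sigma_0^2(1,x)=1+O(1/T)$, $\sigma_0^2(0,x)=0$ and $V_X=O(1/T)$. Hence
$V_g(\bar\pi_T)\to V_\star$ uniformly over $\beta$ and histories.

Finally, give the $\beta_\nu$ independent priors. At level $j$, the prior density is
proportional to
\[
(R-|\beta_\nu|)_+\exp(Q_j\beta_\nu^2/2).
\]
In the rest of the proof, $\Pb$ and $\E$ refer to the joint law of $\beta$ and the experiment.

\subsection*{Step 3: The Selected Coordinates}
We show that, for $N$ large enough given $K$ and $R$,
\begin{equation}\label{eq:sel}
\limsup_{T\to\infty}\ \sum_{j=1}^K\E\left[|S_{J_j}|+\frac1{R-|\beta_{J_j}|}\right]\le\frac{3K}{R}.
\end{equation}
Given $\beta$, the vector $(S_\nu)_\nu$ is a normalized sum of independent bounded vectors. By
\eqref{eq:orth}, the mean of $S_\nu$ at level $j$ tends to $Q_j\beta_\nu$. Since $Y_t(1)^2=1$,
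its variance tends to $Q_j$. The covariance of distinct $S_\nu$ and $S_\mu$ tends to zero, by
\eqref{eq:orth} with $\varphi=\min\{p_{\nu|k},p_{\mu|k}\}$. Thus, given $\beta$, the $S_\nu$
converge jointly to independent $\mathcal N(Q_j\beta_\nu,Q_j)$ variables.

If $Q_j>0$, ties at level $j$ have probability zero in the limit. If $Q_j=0$, all $S_\nu$ at
that level vanish for every $T$. So, given $\beta$, the selected nodes converge in law jointly with
$(S_\nu)_\nu$. The $S_\nu$ have uniformly bounded second moments, and
$\sum_\nu(R-|\beta_\nu|)^{-1}$ is integrable under the prior. The expectations in \eqref{eq:sel}
therefore converge to their values in the Gaussian limit.

In that limit the pairs $(\beta_\nu,S_\nu)$ are independent, and $J_{j-1}$ depends only on levels
below $j$. For $j\ge2$, the selected pair is thus distributed as the pair with the smallest $|S|$
among $N$ i.i.d.\ pairs. Given $S_\nu=s$, the density of $\beta_\nu$ is proportional to
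$(R-|\beta_\nu|)_+e^{s\beta_\nu}$, because the quadratic terms in the prior and the likelihood
cancel. Hence
\[
\E\big[(R-|\beta_\nu|)^{-1}\mid S_\nu=s\big]\le\frac2R\,e^{2R|s|}.
\]
As $N\to\infty$, the smallest $|S|$ tends to zero almost surely. It is dominated by the first
$|S|$, which has all exponential moments. So each term in \eqref{eq:sel} with $j\ge2$ is at most
$2/R+o(1)$ as $N\to\infty$. The root contributes exactly $2/R$. This proves \eqref{eq:sel}.

\subsection*{Step 4: The Posterior Score along the Selected Branch}
The design does not depend on $\beta$. The posterior density $\varpi(\beta)$ is therefore
proportional to the prior density times $\prod_t(1+Y_tf_\beta(X_t))^{A_t}$. It is Lipschitz and
has compact support. With the data held fixed, let
\[
\partial=\sum_{j=1}^K\frac{\partial}{\partial\beta_{J_j}},\qquad H_k=\sum_{j\le k}d_{J_j}.
\]
For $y=\pm1$ we have $y/(1+yf)=(y-f)/(1-f^2)$. So the derivative $\partial$ of the log-likelihood is
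\begin{equation}\label{eq:score}
T^{-1/2}\sum_k\sum_{t\in\mathcal B_k}A_tH_K(X_t)\big(Y_t-f_\beta(X_t)\big)+O(T^{-1/2}).
\end{equation}
Below, $o_1$ denotes terms that tend to zero in $L^1$. Observations within a batch are
conditionally i.i.d., and the tree is finite. Hence, simultaneously for all $k$, $\mu$ and $\nu$,
\[
\frac1T\sum_{t\in\mathcal B_k}A_td_\mu(X_t)d_\nu(X_t)=\frac1K\E_X[p_{J_k}d_\mu d_\nu]+o_1 .
\]
In batch $k$, write $H_K=H_k+\sum_{j>k}d_{J_j}$. By \eqref{eq:orth}, the terms with $j>k$
contribute $\sum_j(S_{J_j}-Q_j\beta_{J_j})+o_1$ to \eqref{eq:score}. The terms with $H_k$
contribute $G+o_1$, where
\[
G=T^{-1/2}\sum_k\sum_{t\in\mathcal B_k}A_tH_k(X_t)Y_t
-\sum_\mu\beta_\mu\,\frac1K\sum_k\E_X[p_{J_k}H_kd_\mu].
\]
The function $G$ is affine in $\beta$, and
\[
\partial G=-\frac1K\sum_k\E_X[p_{J_k}H_kH_K]=-\frac1K\sum_k\E[p_kh_kh_K]=-I .
\]
The derivative $\partial$ of the log prior density is
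$\sum_j\{Q_j\beta_{J_j}-\mathrm{sign}(\beta_{J_j})/(R-|\beta_{J_j}|)\}$. The terms
$Q_j\beta_{J_j}$ cancel, and \eqref{eq:sel} gives
\begin{equation}\label{eq:post}
\partial\log\varpi=G+r_T,\qquad\limsup_{T\to\infty}\E|r_T|\le3K/R .
\end{equation}

\subsection*{Step 5: Integration by Parts}
Let $Z=-G/\sqrt I$, so that $\partial Z=\sqrt I$. Since $\partial\beta_o=1$, the quantity
$\beta_o-Z/\sqrt I$ is constant along each line in the direction of $\partial$.

Fix $y>0$ and an estimator $\hth_T$, and include any auxiliary randomization in the data. The
event $\{|\sqrt T\hth_T-\beta_o|\le y\}$ equals $\{Z\in\mathcal J\}$, where $\mathcal J$ is the
interval with center $\sqrt I(\sqrt T\hth_T-\beta_o)+Z$ and half-length $y\sqrt I$. This interval
is constant along the same lines. On each line, $\psi_{\mathcal J}(Z)\varpi$ is Lipschitz with
compact support, so its derivative integrates to zero. By Fubini's theorem, \eqref{eq:post} and
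Proposition~\ref{prop:stein},
\begin{align*}
0&=\E\Big[\sqrt I\,\psi'_{\mathcal J}(Z)+\psi_{\mathcal J}(Z)\big(-\sqrt IZ+r_T\big)\Big]\\
&=\sqrt I\,\big\{\Pb(Z\in\mathcal J)-\E[\Phi(\mathcal J)]\big\}+\E[\psi_{\mathcal J}(Z)r_T].
\end{align*}
Among intervals of a given length, the centered one has the largest normal measure. Therefore,
for all large $T$, all estimators and all $y>0$,
\begin{equation}\label{eq:conc}
\Pb\big(\sqrt T|\hth_T-\theta_0|\le y\big)\le2\Phi(y\sqrt I)-1+\eta',
\qquad \eta'=\frac{7K}{R\sqrt I}.
\end{equation}
Integrating the tail probabilities gives
\[
T\,\E\big[(\hth_T-\theta_0)^2\big]\ge\int_0^\infty2y\big(2-2\Phi(y\sqrt I)-\eta'\big)_+dy,
\]
and the right side increases to $1/I$ as $\eta'\downarrow0$.

Now choose $K$ so that $IV_\star$ is close enough to $1$, using \eqref{eq:I}. Then choose $R$ so
that $\eta'$ is small enough, and finally choose $N$ as in Step~3. A prior average lies between the
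infimum and the supremum over $\mathcal P_T$. So the last display gives \eqref{eq:lb1}, and
\eqref{eq:conc} with $y=z\sqrt{V_\star}$ gives \eqref{eq:lb2}. \qed

\section{Proofs of Theorems~\ref{thm:switch} and~\ref{thm:ci}}\label{app:switch}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
(i) Fix $(a,x)$ at which the average converges. Write $p_t=\pi_t(a\mid x)$,
$\widetilde p=\widetilde\pi(a\mid x)$ and
\[
\chi_T=\frac1T\sum_{t\le T}|\bar p_t-\widetilde p|+\max_{t\le T}\frac tT|\bar p_t-\widetilde p| .
\]
The first term tends to zero in $L^1$ by bounded convergence. The second tends to zero in
probability, because $t\mapsto t(\bar p_t-\widetilde p)$ is $1$-Lipschitz and can be controlled on
a finite grid of values of $t/T$. For all $t\le T$,
\[
\Big|\sum_{s\le t}\frac{p_s}{\bar p_s}-t\Big|
\le\sum_{s\le t}p_s\Big|\frac1{\bar p_s}-\frac1{\widetilde p}\Big|
+\frac{t|\bar p_t-\widetilde p|}{\widetilde p}\le\frac{T\chi_T}{\ep^2}.
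\]
For $t\le T(1-\chi_T/\ep^2)$, it follows that $T-\sum_{s\le t}p_s/\bar p_s\in[0,2(T-t)]$, and hence
$c^{\mathrm{tr}}_t=p_t/\bar p_t$. All weights are bounded, so
\[
\frac1T\sum_t\frac{(c_t^{\mathrm{tr}})^2}{p_t}
=\frac1T\sum_t\frac{p_t}{\bar p_t^{\,2}}+O(\chi_T+1/T)
=\frac1{\widetilde p}+O(\chi_T+1/T).
\]
By Fubini's theorem and dominated convergence, $V_T(c^{\mathrm{tr}})$ and $V(\bar\pi_T)$ both tend
to $V(\widetilde\pi)>0$ in $L^1$. Since $\min\{2,\rho(\ep)\}>1$, Lemma~\ref{lem:general}(c) gives
$\Pb(\mathcal E_T)\to1$. Lemma~\ref{lem:general}(a) and (b) then give the normal limit.

(ii) Let $M_T$, $W_T$ and $V_T$ refer to the tracking rule. By Lemma~\ref{lem:general}(a) and
Theorem~\ref{thm:upper},
\begin{equation}\label{eq:sw}
T\,\E\big[(\hth_T^{\mathrm{sw}}-\theta_0)^2\big]\le
\E\big[M_T^2\one[\mathcal E_T]\big]+\rho(\ep)\E[V(\bar\pi_T)]+o(1).
\end{equation}
Since $c_t^{\mathrm{tr}}\le1/\ep$ and $\sum_tc_t^{\mathrm{tr}}=T$, we have
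$\Vl\le V_T\le\kappa'\Vl$ with $\kappa'=\eb/\ep^2$. Put
$\lambda=6\log(1+\kappa')\le12\log(1/\ep)$, and write
\[
M_T^2\one[\mathcal E_T]\le\lambda V_T\one[\mathcal E_T]+(M_T^2-\lambda V_T)_+ .
\]
By Lemma~\ref{lem:general}(c) and the boundedness of $V_T$,
\begin{equation}\label{eq:onE}
\E\big[V_T\one[\mathcal E_T]\big]\le\min\{2,\rho(\ep)\}\,\E[V(\bar\pi_T)]+o(1).
\end{equation}
The term $(M_T^2-\lambda V_T)_+$ is uniformly integrable and is at most
$\sup_{\Vl\le s\le\kappa'\Vl}(W_T(s)^2-\lambda s)_+$. Lemma~\ref{lem:general}(b) and Brownian
scaling give
\[
\limsup_{T\to\infty}\E\big[(M_T^2-\lambda V_T)_+\big]\le
\Vl\;\E\Big[\sup_{1\le s\le\kappa'}(W(s)^2-\lambda s)_+\Big].
\]
The process $(1+s)^{-1/2}\exp\{W(s)^2/(2+2s)\}$ is the normal mixture martingale
\citep{Robbins}. By Ville's inequality, the logarithm $\Xi\ge0$ of its supremum satisfies
$\Pb(\Xi>y)\le e^{-y}$. For $1\le s\le\kappa'$ we have
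$W(s)^2\le2s\{\log(1+\kappa')+2\Xi\}$, and therefore
\[
(W(s)^2-\lambda s)_+\le4\kappa'\big(\Xi-\log(1+\kappa')\big)_+ .
\]
The right side has mean at most $4$. Since $\Vl\le V(\bar\pi_T)$, the first term on the right of
\eqref{eq:sw} is at most $(2\lambda+4)\E[V(\bar\pi_T)]+o(1)$. This proves the first claim.

If $\Pb(\mathcal E_T)\to0$, that term tends to zero by uniform integrability. If
$\Pb(\mathcal E_T)\to1$, uniform integrability for both rules shows that the left side of
\eqref{eq:sw} equals $\E[V_T]+o(1)=\E[V_T\one[\mathcal E_T]]+o(1)$, and \eqref{eq:onE} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
By Lemma~\ref{lem:path},
$\Vl\le V_T(c^{\log})\le\rho(\ep)V(\bar\pi_T)\le\kappa\Vl$. Together with
Lemma~\ref{lem:general}(c), this proves the bound on $\widehat V_T(c^{\log})$.
Lemma~\ref{lem:general} also gives
\[
\frac{\sqrt T\,|\hth_T^{\log}-\theta_0|}{\sqrt{\widehat V_T(c^{\log})}}
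\le\sup_{\Vl\le s\le\kappa\Vl}\frac{|W_T(s)|}{\sqrt s}+o_p(1)
\dto\sup_{1\le s\le\kappa}\frac{|W(s)|}{\sqrt s}.
\]
The coverage claim follows from the portmanteau theorem.
\end{proof}

\end{document}
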